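# A sharp stability criterion for high-dimensional continuification control under limited sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the macroscopic closed loop of continuification control on a periodic cube when the interaction kernel in the control law is cut off at a sensing radius $\Delta$. The available guarantee is semiglobal, with a gain that grows linearly with the initial error. We consider smooth positive targets and kernels that are Lipschitz outside the sensing ball. In dimension $d\ge2$, we prove that some gain stabilizes the target in $L^2$ if and only if the interaction is nowhere attractive at distance exactly $\Delta$. In that case, one explicit gain gives global exponential stability in every $L^p$. Otherwise, a gain of order $\gamma/\log\gamma$ still gives exponential convergence from initial errors bounded pointwise by a large $\gamma$. No smaller order keeps the peak density polynomial in $\gamma$.

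## I. Introduction

In continuification control, a large population of agents is replaced by its density, a feedback is designed for the resulting partial differential equation, and the feedback is then sampled at the agents' positions [2]–[4]. The design cancels the interactions through a convolution over the whole domain. A finite sensing radius leaves part of them uncancelled.

This effect was analyzed on a ring in [5], and in higher dimensions by Maffettone, di Bernardo and Porfiri [1]. Theorem 2 of [1] gives convergence from $\|e(\cdot,0)\|_2<\gamma$, where $e$ is the density error, for gains $K>(F+G\gamma)/2$. The recent survey [6] also reports a semiglobal guarantee. Other works change the controller, using distributed estimation [7], local differential operators [8], or finitely many moments [9]. The constants $F$ and $G$ contain $L^2$-norms of derivatives of the truncated kernel, so they are finite only if the kernel vanishes on the sensing sphere. For nonlocal conservation laws with discontinuous kernels, Colombo, Crippa and Spinolo [10] prove existence for a time inversely proportional to the maximum of the density. This again suggests a linear gain.

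Here, we keep the control law of [1] and allow the jump. For smooth positive targets and kernels that are Lipschitz outside the sensing ball, we prove the following.

(*i*) If the kernel is nowhere attractive on the sensing sphere, stability is global and exponential in every $L^p$, without overshoot.

(*ii*) If it is attractive somewhere on the sphere and $d\ge2$, no gain gives $L^2$ stability, even locally.

(*iii*) In case (*ii*), a gain of order $\gamma/\log\gamma$ gives exponential convergence from $\|e(\cdot,0)\|_\infty\le\gamma$, for large $\gamma$. We also find the worst-case peak density up to a factor $1+o(1)$.

One-sided divergence bounds, used for (*i*), are standard in transport theory [11]. For (*ii*), we adapt the strategy of Bourgain and Li [12] for the Euler equations, which creates a large deformation and then adds an oscillatory perturbation. Both (*ii*) and (*iii*) rest on a new estimate for averages over deformed spheres. It bounds difference quotients by maximal functions, in the spirit of [13].

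Section II collects the tools, and Sections III and IV describe the model and the closed loop. Section V proves (*i*), Section VI proves (*ii*) and (*iii*), and Section VII gives an example.

## II. Mathematical preliminaries

Let $\Omega=[-\pi,\pi]^d$, with opposite faces identified, and fix $0<\Delta<\pi$. The sphere $S=\{|z|=\Delta\}$ has surface measure $\sigma$ and normal $n=z/\Delta$. With $d\omega$ the uniform probability measure on the unit sphere, set
$$\mathcal Au(x)=\int|u(x+\Delta\omega)|\,d\omega .$$
We write $u^\pm=\max(\pm u,0)$. For a velocity field $v$, the point $X_{s,t}(y)$ is the position at time $s$ of the trajectory that is at $y$ at time $t$. A dot denotes differentiation along trajectories.

**Lemma 1 (Transport).** *Let $v$ be smooth and $c(t)=\max_x(-\nabla\cdot v)$. For $s\le t$ and $1\le p\le\infty$, solutions of $u_t+\nabla\cdot(uv)=0$ satisfy $\|u(t)\|_p\le\exp\big((1-\frac1p)\int_s^tc\big)\|u(s)\|_p$.*

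This follows by changing variables along the flow. The next statement is the integrated form of the commutator lemma [11, Lemma II.1].

**Lemma 2 (Renormalization [11]).** *Let $v\in L^\infty(0,T;H^1)$. Let $z:[0,T]\to L^2$ be weakly continuous and solve $z_t+v\cdot\nabla z=j\in L^1$ in distributions. If $H\in C^1(\mathbb R)$ has bounded derivative and $\varphi$ is smooth, then*
$$\Big[\int_\Omega\varphi H(z)\Big]_0^t=\int_0^t\!\!\int_\Omega H(z)\big(\varphi_t+\nabla\cdot(\varphi v)\big)+\varphi H'(z)j .$$

**Lemma 3 (Spherical averages).** *If $d\ge2$, then $\|\mathcal Au\|_4\le C\|u\|_2$. For continuous $a$ and integrable $b$, convolution with $a\sigma+b$ is compact on $L^2$.*

*Proof.* We have $\hat\sigma(k)=O(|k|^{-(d-1)/2})$ [14, Ch. VIII], and $H^{(d-1)/2}\subset L^{2d}\subset L^4$. Approximating $a$ by trigonometric polynomials shows that the Fourier coefficients of $a\sigma+b$ tend to zero. ∎

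## III. Model and Problem Statement

The agents obey $\dot x_i=\sum_kf(x_i-x_k)+u_i$, with $f$ periodic. Thus $f(z)\cdot z<0$ means attraction. As in [1], we work with the macroscopic model
$$\rho_t+\nabla\cdot(\rho\,f*\rho)=q,$$
where $q$ is the control. The target $\rho^{\rm d}$ has mass $M$ and solves the same equation with $q=0$. Throughout, we assume the following.

**(A1)** $f\in L^1(\Omega)$, and $f$ is Lipschitz on $\{|z|\ge\Delta\}$.

**(A2)** $\rho^{\rm d}$ is smooth, $\inf\rho^{\rm d}>0$, and $\rho^{\rm d},\nabla\rho^{\rm d},\rho^{\rm d}_t$ are bounded on $\Omega\times[0,\infty)$.

Set $\rho_{\max}=\sup\rho^{\rm d}$ and $K_0=\sup(-\rho^{\rm d}_t/\rho^{\rm d})$. For a static target, $K_0=0$. Unless stated otherwise, constants $C$ depend only on $d,\Delta,f,\rho^{\rm d}$.

### A. Problem statement

Let $e=\rho^{\rm d}-\rho$. An initial error $e_0$ is *admissible* if it is smooth and $\rho^{\rm d}(\cdot,0)-e_0$ is positive with mass $M$. Then $\|e_0\|_1\le2M$. We ask which gains make $e=0$ stable with respect to admissible initial errors, and how these gains depend on the size of $e_0$.

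## IV. Continuification Control with Limited Sensing

Let $\hat f=f\,1_{\{|z|\le\Delta\}}$ and $g=\hat f-f$. For a gain $K>0$, the law of [1] is
$$\hat q=Ke-\nabla\cdot(e\,f*\rho^{\rm d})-\nabla\cdot(\rho\,\hat f*e).$$
It gives the error dynamics
$$e_t+\nabla\cdot(ev)=-Ke+\nabla\cdot(\rho^{\rm d}v),\qquad v=g*e. \tag{1}$$
All our results concern (1). They therefore extend to any target of constant mass satisfying (A2), once its residual $\rho^{\rm d}_t+\nabla\cdot(\rho^{\rm d}f*\rho^{\rm d})$ is added to $\hat q$.

In distributions,
$$g_{x_j}=-f_{x_j}1_{\{|z|>\Delta\}}-f\,n_j\,\sigma. \tag{2}$$
Hence $|g*u|\le C\|u\|_1$ and, for $\xi\in\mathbb R^d$,
$$|(\xi\cdot\nabla)(g*u)(x)|\le C\int|\xi\cdot\omega|\,|u(x+\Delta\omega)|\,d\omega+C|\xi|\,\|u\|_1. \tag{3}$$
Moreover, $-\nabla\cdot v=\mu*e$, where
$$\mu=a\sigma+b,\qquad a=f\cdot n,\qquad b=1_{\{|z|>\Delta\}}\nabla\cdot f .$$
The decisive quantity is the total attraction on the sensing sphere,
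$$\beta=\int_S(f\cdot n)^-\,d\sigma .$$
Since $\mu$ is a divergence, its positive and negative parts have the same mass $m=\beta+\|b^-\|_1$. Define
$$B=2m\rho_{\max}+\|g\|_1\sup|\nabla\rho^{\rm d}|,\qquad \Lambda=m\rho_{\max}+M\|b^-\|_\infty .$$

## V. Global Stability without Attraction at the Sensing Radius

We begin with properties that hold for any $\beta$.

**Lemma 4.** *An admissible $e_0$ generates a unique maximal smooth solution of (1), which continues as long as $\|e\|_\infty$ stays bounded. With $c=\max_x(-\nabla\cdot v)$, for $s\le t$ and $1\le p\le\infty$,*
$$\|e(t)\|_p\le\exp\Big(\int_s^t\big[B-K+(1-\tfrac1p)c\big]\Big)\|e(s)\|_p. \tag{4}$$
*If $K\ge K_0$, then $\rho>0$, $\|e\|_1\le2M$, and*
$$-\nabla\cdot v\le\Lambda+(a^-\sigma)*e^-. \tag{5}$$

*Proof.* By (2), $\|v\|_{H^{k+1}}\le C\|e\|_{H^k}$ and $\|v\|_{W^{1,\infty}}\le C\|e\|_\infty$. The standard product estimates give
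$$\tfrac{d}{dt}\|e\|_{H^k}\le C_k(1+\|e\|_\infty)\|e\|_{H^k}$$
on bounded time intervals, with $C_k$ depending also on $K$ and the interval. Existence, uniqueness and continuation follow by the energy method [15, Ch. 3].

Young's inequality gives $\|\nabla\cdot(\rho^{\rm d}v)\|_p\le B\|e\|_p$. Lemma 1, Duhamel's formula and Grönwall's inequality then give (4).

The mean of $e$ remains zero, and along trajectories of $v$,
$$\dot\rho=-(K+\nabla\cdot v)\rho+K\rho^{\rm d}+\rho^{\rm d}_t. \tag{6}$$
For $K\ge K_0$ the source is nonnegative, so $\rho>0$. Thus $e\le\rho_{\max}$ and $\|e^\pm\|_1\le M$. Inserting these bounds in
$$\mu*e\le\mu^+*e^++b^-*e^-+(a^-\sigma)*e^-$$
proves (5). ∎

**Theorem 1 (Global exponential stability).** *Assume (A1), (A2) and $\beta=0$. Let $K\ge K_0$ and $K>B+\Lambda$. For every admissible $e_0$, the solution is global, the density stays positive, and*
$$\|e(t)\|_p\le\exp\big(-[K-B-(1-\tfrac1p)\Lambda]\,t\big)\|e_0\|_p,\qquad 1\le p\le\infty .$$

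*Proof.* Since $a^-=0$, (5) gives $c\le\Lambda$. Apply (4). The case $p=\infty$ gives global existence. ∎

**Remark (The setting of [1]).** There, $F=2\sum_i(L\|g_{i,x_i}\|_2+M_i\|g_i\|_2)$, where $L$ bounds $\|\rho^{\rm d}\|_2$ and $M_i$ bounds $\|\rho^{\rm d}_{x_i}\|_2$. By (2), $F$ is finite only if $f=0$ on $S$. In that case, under (A1), the term $G\gamma$ can be dropped from the gain condition.

Indeed, the Hölder and Young inequalities show that (4) holds with $F/2$ in place of $B$ for $p=1,2$. If $\nu=K-F/2>0$, then $c\le\|b\|_\infty\|e\|_1\le2M\|b\|_\infty\exp(-\nu t)$. So the solution is global, and
$$\|e(t)\|_2\le\exp\big(M\|b\|_\infty/\nu-\nu t\big)\|e_0\|_2 .$$

## VI. Attraction at the Sensing Radius

From now on, $d\ge2$. The jump of $g$ makes $\nabla v$ depend on the values of $e$ on spheres. We show that an error of small mass is almost passively transported, when measured by its averages on such spheres.

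### A. Averages over deformed spheres

**Lemma 5.** *Let $\Gamma(\phi)$, $\phi\in\mathbb R/2\pi\mathbb Z$, be a circle of radius $\Delta$ in $\mathbb R^d$, with $|\Gamma'|=\Delta$. Let $Y=\Gamma+\zeta$ be a closed $C^1$ curve and $0<\lambda\le1$. Set*
$$\theta(\phi)=\lambda+\sup_{0<|s|\le\pi}\frac{|\zeta(\phi+s)-\zeta(\phi)|}{|s|},\qquad \mathcal T=\{(\phi,\omega):|\omega\cdot\Gamma'(\phi)|>9\theta(\phi)\}.$$
*Then $\|\theta\|_2\le C(\lambda+\|\zeta'\|_2)$ and, for continuous periodic $u$,*
$$\iint_{\mathcal T}|u(Y(\phi)+\Delta\omega)|\,d\omega\,d\phi\le C\lambda^{-2}\|u\|_1 .$$

*Proof.* The first bound is the Hardy–Littlewood maximal inequality. For the second, assume that $\mathcal T$ is nonempty and consider the map $(\phi,\omega)\mapsto Y(\phi)+\Delta\omega$.

On $\mathcal T$ we have $\theta<\Delta/9$. So the image lies in a ball of radius $4\Delta$, which meets a bounded number of period cells. Since $|\zeta'|\le\theta$, the Jacobian on $\mathcal T$ satisfies
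$$\Delta^{d-1}|\omega\cdot Y'|\ge8\Delta^{d-1}\lambda .$$

To bound the multiplicity, let $(\phi,\omega)\in\mathcal T$ have image $z$. Suppose that $|z-Y(\phi+s)|=\Delta$ for some $0<|s|\le\lambda$. Write
$$Y(\phi+s)-Y(\phi)=s(\Gamma'(\phi)+\xi),\qquad |\xi|\le\tfrac\Delta2\lambda+\theta-\lambda\le2\theta .$$
Expanding $|\Delta\omega-s(\Gamma'+\xi)|^2=\Delta^2$ gives $2\Delta\,\omega\cdot(\Gamma'+\xi)=s|\Gamma'+\xi|^2$. Since $|\Gamma'+\xi|\le2\Delta$, this implies
$$|\omega\cdot\Gamma'|\le2\theta+2\Delta\lambda<9\theta,$$
a contradiction. The preimages of $z$ in $\mathcal T$ are therefore $\lambda$-separated in $\phi$, and there are at most $2\pi/\lambda$ of them. The area formula concludes the proof. ∎

**Lemma 6 (Almost passive transport).** *There is a constant $C_1$ with the following property. Let $K,T,\gamma,\epsilon>0$, and let $e_0$ be admissible with $\|e_0\|_\infty\le\gamma$ and $\|e_0\|_1\le\epsilon\gamma$. Set*
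$$\Theta=1+T+\gamma/K,\qquad \eta=\epsilon^{1/4}\exp(C_1\Theta),\qquad E=\exp(Kt)\,e/\gamma,$$
*and $r=E-E_0\circ X_{0,t}$, where $E_0=e_0/\gamma$. If $\eta\le1/2$, the smooth solution exists on $[0,T]$ and satisfies*
$$\|E\|_\infty\le\exp(C_1\Theta),\qquad \|\mathcal Ar\|_\infty\le\eta .$$

*Proof.* Set $\lambda=(\epsilon\exp(BT))^{1/4}$. Taking $C_1\ge B/4$ gives $\lambda\le1$, and (4) gives $\|E\|_1\le\lambda^4$. Let $V=g*E$ and $k(s)=1+\gamma\exp(-Ks)$. Then $v=\gamma\exp(-Ks)V$ and $\int_0^Tk\le\Theta$. Equation (1) becomes
$$E_t=\nabla\cdot(\rho V),\qquad\text{that is,}\qquad \dot E=\rho\,\nabla\cdot V+V\cdot\nabla\rho^{\rm d}. \tag{7}$$

Suppose that $\mathcal AE\le2$ up to some time $t\le T$. By (3) and (7),
$$|\dot E|\le Ck\,(1+|E|)(\mathcal AE+\lambda). \tag{8}$$
Hence $\|E\|_\infty\le\exp(C\Theta)$ up to time $t$.

Take a great circle $\Gamma$ of any sphere of radius $\Delta$, and let $Y(\phi,s)=X_{s,t}(\Gamma(\phi))$, lifted to $\mathbb R^d$. For each $s\le t$, define $\zeta,\theta,\mathcal T$ as in Lemma 5, and put
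$$I(\phi,s)=\int 1_{\mathcal T}(\phi,\omega)\,|E(Y+\Delta\omega,s)|\,d\omega .$$
We have $I\le2$, and Lemma 5 gives $\int I\,d\phi\le C\lambda^2$. Thus $\|I\|_2\le C\lambda$, with the norm taken in $\phi$.

The tangent vector obeys $\partial_s\zeta'=(Y'\cdot\nabla)v(Y,s)$. Outside $\mathcal T$, the weight in (3) satisfies $|\omega\cdot Y'|\le10\theta$. Everywhere, it is at most $\Delta+\theta$. Using $\mathcal AE\le2$ and $\lambda^4\le\min(1,\theta)$, we obtain
$$|\partial_s\zeta'|\le Ck(\theta+I),\qquad\text{so}\qquad \|\partial_s\zeta'\|_2\le Ck(\|\zeta'\|_2+\lambda).$$
Since $\zeta=0$ at $s=t$, Grönwall's inequality gives $\|\theta\|_2\le\lambda\exp(C\Theta)$ for all $s\le t$.

For fixed $\phi$, the directions outside $\mathcal T$ form a band of measure at most $C\theta$, because $d\ge2$. Therefore $\mathcal AE(Y,s)\le I+C\theta\|E\|_\infty$, and
$$\int\mathcal AE(Y(\phi,s),s)\,d\phi\le\lambda\exp(C\Theta).$$
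Integrating (8) along these trajectories yields $\int|r(\Gamma(\phi),t)|\,d\phi\le\lambda\exp(C\Theta)$. Averaging over the great circles of the sphere gives the same type of bound for $\mathcal Ar$.

None of the constants $C$ depends on $C_1$. For large $C_1$, we conclude that $\mathcal Ar\le\eta$, and so $\mathcal AE\le3/2$ at time $t$. Since $\mathcal AE\le1$ initially, continuity and Lemma 4 extend the bounds to $[0,T]$. ∎

We next show that a thin shell of excess density compresses the flow at its center.

**Lemma 7 (Focusing).** *Let $0<\beta'<\beta$ and $K,T,\gamma>0$. For small $\delta>0$, there are admissible errors with $\|e_0\|_\infty\le\gamma$ and $e_0(0)=-\gamma$ whose smooth solutions exist on $[0,T]$. They satisfy $\sup_{t\le T}\|e(t)\|_2\to0$ as $\delta\to0$. Along $x(t)=X_{t,0}(0)$,*
$$-\nabla\cdot v(x(t),t)\ge\beta'\gamma\exp(-Kt),\qquad 0\le t\le T. \tag{9}$$

*Proof.* In this proof, all parameters except $\delta$ are fixed, and constants may depend on them. Choose a smooth function $0\le\chi<1$ on the unit sphere such that
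$$-\int_Sa(z)\chi(-z/\Delta)\,d\sigma>\beta'.$$
Fix $0<c_0<\min(1,\inf\rho^{\rm d}/\gamma)$. Take $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(0)=0$, $\Phi'(0)=1$ and $-c_0\le\Phi'\le1$. Take $\kappa\in C_c^\infty(\mathbb R^d)$ with zero mean, $\kappa(0)=1$ and $-c_0\le\kappa\le1$. Define
$$Z(y)=\delta\,\Phi\Big(\frac{|y|-\Delta}{\delta}\Big)\chi\Big(\frac y{|y|}\Big)\frac{\Delta^{d-1}y}{|y|^d},\qquad E_0(y)=-\nabla\cdot Z(y)-\kappa(y/\delta).$$
Here $\nabla\cdot Z=\Phi'\chi\,(\Delta/|y|)^{d-1}$. For small $\delta$, the two terms of $E_0$ have disjoint supports and $-1\le E_0\le c_0$. So $e_0=\gamma E_0$ is admissible.

Since $\|E_0\|_1=O(\delta)$, Lemma 6 applies with $\eta\to0$. It bounds $e$, $\rho$ and $\nabla v$ uniformly in $\delta$. Together with $\|e\|_1=O(\delta)$, this gives $\|e\|_2\to0$.

We now show that the shell and its center move by $o(\delta)$. By (2), $V_0=g*E_0$ satisfies
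$$|V_0|\le C(\mathcal AZ+\|Z\|_1+\delta^d)\le C\mathcal AZ+O(\delta^2).$$
Thus $V_0=O(\delta)$ everywhere. Also $V_0(0)=O(\delta^2)$, because $Z=0$ on $S$.

For $x\ne0$, the sphere $x+S$ meets $S$ in a set of zero surface measure. So the fraction of $x+S$ lying within distance $C\delta$ of $S$ decreases to zero with $\delta$. This fraction is upper semicontinuous in $x$. By Dini's theorem, $V_0=o(\delta)$ uniformly on compact subsets of $\Omega\setminus\{0\}$. A small ball covers a uniformly small fraction of any sphere of radius $\Delta$, so also $\|\mathcal AV_0\|_\infty=o(\delta)$.

By (7), $V_t=\sum_jg_{x_j}*(\rho V_j)$. Hence
$$\|V_t\|_\infty\le C\|\mathcal AV\|_\infty\le o(\delta)+C\|V-V_0\|_\infty,$$
and Grönwall's inequality gives $\|V-V_0\|_\infty=o(\delta)$. Therefore $v=o(\delta)$ at the origin and on $\{|y|\ge\Delta/2\}$. As $\nabla v$ is bounded, it follows that
$$x(t)=o(\delta),\qquad X_{0,t}(x(t)-z)=-z+o(\delta),$$
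uniformly in $z\in S$ and $t\le T$.

Finally, $|\nabla E_0|=O(1/\delta)$ and $E_0(-z)=-\chi(-z/\Delta)$ on $S$. Using $\mathcal Ar\le\eta$ and $b*E=O(\delta)$, we find
$$(\mu*E)(x(t),t)=-\int_Sa(z)\chi(-z/\Delta)\,d\sigma+o(1).$$
This proves (9). ∎

### B. Instability for every gain

By a *weak solution* we mean a weakly continuous map $[0,T]\to L^2$ that solves (1) in distributions.

**Theorem 2 (Instability).** *Assume (A1), (A2), $d\ge2$ and $\beta>0$. For all $K,T,R,\varepsilon>0$, there is an admissible $e_0$ with $\|e_0\|_2<\varepsilon$ from which no solution, smooth or weak, satisfies $\|e(t)\|_2\le R$ throughout $[0,T]$.*

*Proof.* Suppose the contrary, and set $A=4(R+\varepsilon)^2/\varepsilon^2$.

*Step 1: a compressing solution.* Take $\beta'=\beta/2$, and $\gamma$ so large that
$$\exp\Big(-2KT+\frac{\beta'\gamma}{K}\big(1-\exp(-KT)\big)\Big)>A .$$
Fix a solution $e^*$ from Lemma 7 with $\|e^*(t)\|_2<\varepsilon/2$ on $[0,T]$. Denote its density and velocity by $\rho^*$ and $v^*$. Let $h,\varphi$ be the smooth positive solutions of
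$$h_t+\nabla\cdot(hv^*)=-Kh,\quad h(\cdot,0)=1,\qquad\quad \varphi_t+\nabla\cdot(\varphi v^*)=0,\quad\varphi(\cdot,T)=h(\cdot,T)^2 .$$
If $J$ is the Jacobian of the flow of $v^*$ from time $0$ to time $T$, then $\varphi(\cdot,0)=\exp(-2KT)/J$. By (9), $\varphi(\cdot,0)>A$ on a small cube $Q$ around the origin.

*Step 2: an oscillatory perturbation.* Choose $w_0^1\in C_c^\infty(Q)$ with zero mean, $\|w_0^1\|_2=\varepsilon/2$ and $w_0^1<\min\rho^*(\cdot,0)$. A narrow negative spike balanced by a low plateau will do. Divide $Q$ into $\ell^d$ equal cubes, and define $w_0^\ell$ by placing in each a copy of $w_0^1$, shrunk in space by the factor $\ell$.

The functions $w_0^\ell$ have the same range and the same $L^2$-norm, and they tend weakly to zero. Each $e^*(\cdot,0)+w_0^\ell$ is admissible with norm less than $\varepsilon$. By assumption, it has a weak solution $e^*+w^\ell$ with $\|w^\ell(t)\|_2\le R+\varepsilon/2$. With $u^\ell=g*w^\ell$ and $v^\ell=v^*+u^\ell$,
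$$w^\ell_t+\nabla\cdot(w^\ell v^\ell)+Kw^\ell=\nabla\cdot(\rho^*u^\ell). \tag{10}$$

*Step 3: the velocity perturbation vanishes.* The derivatives $w^\ell_t$ are bounded in $H^{-1}$. Along a subsequence, therefore, $w^\ell(t)\rightharpoonup w(t)$ for every $t$, with $w$ weakly continuous and $w(0)=0$. Since $g\in L^2$, the fields $u^\ell(t)$ converge uniformly in space. So $w$ solves (10) with $u=g*w$ and $v=v^*+u$, and $v\in L^\infty(0,T;H^1)$.

Apply Lemma 2 to $w$ with test function $1$ and $H(w)=\sqrt{w^2+\tau^2}$. Since $|H-wH'|\le\tau$, letting $\tau\to0$ gives
$$\|w(t)\|_1\le\int_0^t\|\nabla\cdot(\rho^*\,g*w)\|_1\le C^*\int_0^t\|w\|_1,$$
where $C^*$ depends on $\rho^*$. Hence $w=0$. By Lemma 3 and dominated convergence, $u^\ell$ and $\nabla\cdot u^\ell$ tend to zero in $L^2(\Omega\times(0,T))$.

*Step 4: amplification.* The quotient $z^\ell=w^\ell/h$ satisfies
$$z^\ell_t+v^\ell\cdot\nabla z^\ell=\frac{\nabla\cdot(\rho^*u^\ell)-w^\ell\,\nabla\cdot u^\ell-z^\ell u^\ell\cdot\nabla h}{h},$$
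and the right-hand side tends to zero in $L^1$. Also, $\varphi_t+\nabla\cdot(\varphi v^\ell)=\nabla\cdot(\varphi u^\ell)\to0$ in $L^1$.

Take $H\in C_c^1(\mathbb R)$ with $H(z)\le z^2$ and with equality on the range of $w_0^1$. Lemma 2 gives
$$\|w^\ell(T)\|_2^2\ge\int\varphi(\cdot,T)H(z^\ell(T))=\int\varphi(\cdot,0)(w_0^\ell)^2+o(1)\ge(R+\varepsilon)^2+o(1).$$
This contradicts $\|w^\ell(T)\|_2\le R+\varepsilon/2$. ∎

By Theorems 1 and 2, for $d\ge2$, **some gain makes the target stable in $L^2$ if and only if $\beta=0$**. In particular, the regularity of $g$ used in [1] cannot simply be removed from the semiglobal theorem.

### C. Sublinear gains and peak density

Let $P(\gamma,K)$ be the supremum of $\rho(x,t)$ over all maximal smooth solutions with admissible $e_0$ and $\|e_0\|_\infty\le\gamma$. Define $\Psi(x)=1$ for $x\le1$ and $\Psi(x)=\exp(x-1)/x$ for $x\ge1$. Then
$$\log\Psi(\beta\gamma/K)=\int_0^\infty\big(\beta\gamma\exp(-Kt)-K\big)^+dt. \tag{11}$$

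**Theorem 3 (Semiglobal convergence with sublinear gain).** *Assume (A1), (A2), $d\ge2$ and $\beta>0$. There are $C_0,\gamma_0$ such that the following holds for $\gamma\ge\gamma_0$ and $K\ge C_0\gamma/\log\gamma$. Every admissible $e_0$ with $\|e_0\|_\infty\le\gamma$ generates a global smooth solution with positive density, and*
$$\|e(t)\|_2\le\exp(-Kt/2)\|e_0\|_2 .$$
*Uniformly over these gains, as $\gamma\to\infty$,*
$$P(\gamma,K)=(1+o(1))\,\gamma\,\Psi(\beta\gamma/K).$$
*The lower bound $P(\gamma,K)\ge\gamma\Psi(\beta\gamma/K)$ holds for all $\gamma>0$ and all positive $K\ge K_0$.*

*Proof.* Take $C_0=8C_1$, $\epsilon=2M/\gamma$ and $T=2\log\gamma/K$. For large $\gamma$, we have $K\ge K_0$ and $T\le1$. Then $\exp(C_1\Theta)\le C\gamma^{1/8}$ and $\eta\le C\gamma^{-1/8}$. Lemma 6 gives
$$\|e(t)\|_\infty\le C\gamma^{9/8}\exp(-Kt),\qquad t\le T .$$
In particular, $\|e(T)\|_\infty<1$. While $\|e\|_\infty\le1$ we have $c\le2m$, so (4) shows that $\|e\|_\infty$ decays after time $T$. The solution is thus global, and
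$$\|e\|_4\le\|e\|_\infty^{3/4}\|e\|_1^{1/4}\le C\gamma^{27/32}\qquad\text{for all }t .$$

By Lemma 3, $\|\nabla\cdot v\|_4\le C\|e\|_2$. Multiplying (1) by $e$ and integrating, we get
$$\tfrac12\tfrac d{dt}\|e\|_2^2\le(B-K)\|e\|_2^2+\tfrac12\|e\|_2\|e\|_4\|\nabla\cdot v\|_4\le(B-K+C\gamma^{27/32})\|e\|_2^2 .$$
Since $\gamma^{27/32}=o(K)$, the decay estimate follows.

For the upper bound on $P$, inequality (5) and Lemma 6 give
$$-\nabla\cdot v\le\Lambda+(\beta+C\eta)\gamma\exp(-Kt),\qquad t\le T .$$
By (11), the integrating factor of (6) over any subinterval of $[0,T]$ is at most
$$\exp(\Lambda T+C\eta\gamma/K)\,\Psi(\beta\gamma/K)=(1+o(1))\Psi(\beta\gamma/K).$$
The initial density is at most $\gamma+\rho_{\max}$. The source in (6) has time integral at most $CKT=O(\log\gamma)$. After time $T$, we have $\rho\le\rho_{\max}+1$. Together, these prove the upper bound.

For the lower bound, apply Lemma 7 on an arbitrary time interval. The source in (6) is nonnegative, so (9) gives
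$$\rho(x(t),t)\ge\gamma\exp\Big(\int_0^t\big(\beta'\gamma\exp(-Ks)-K\big)\,ds\Big).$$
Maximize over $t$ and let $\beta'\to\beta$. ∎

**Remark (Optimal gains).** Consider positive gains $K\ge K_0$ and let $\gamma\to\infty$. The two bounds on $P$ have the following consequences.

- For fixed $\alpha>1$, the infimum of the gains with $P\le\gamma^\alpha$ lies between two positive multiples of $\gamma/\log\gamma$.
- For fixed $x>1$, the infimum of the gains with $P\le\Psi(x)\gamma$ is $(1+o(1))\beta\gamma/x$.

## VII. An Example

Let $d\ge2$ and consider the Morse-type kernel
$$f(z)=\frac z{|z|}\big(\exp(-|z|)-A\exp(-|z|/\ell)\big)\Big(1-\frac{|z|}\pi\Big)^+,\qquad 0<A<1<\ell .$$
It changes from repulsive to attractive at $\Delta_*=\frac{\ell}{\ell-1}\log\frac1A$. Suppose that $\Delta_*<\pi$.

For $\Delta\le\Delta_*$, Theorem 1 gives global exponential stability for large gains. For $\Delta_*<\Delta<\pi$, Theorem 2 rules out $L^2$ stability for every gain. Enlarging the sensing radius can therefore destroy stability.

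The cause is the sharp cutoff. Take instead $\hat f=\psi f$, where $\psi$ is Lipschitz, equals one near the origin, and vanishes for $|z|\ge\Delta$. Then $g$ is Lipschitz and $\mu=-\nabla\cdot g$ is bounded. The proof of Theorem 1 applies with $a=0$ and $b=\mu$, so global stability is restored for every sensing radius.

## VIII. Conclusions

Under (A1) and (A2), and in dimension at least two, the sign of $f\cdot n$ on the sensing sphere decides whether limited-sensing continuification control can stabilize the target in $L^2$. Without attraction there, the semiglobal result of [1] becomes global and exponential. With attraction, $L^2$ stability fails, but bounded errors can be handled with a sublinear gain.

The order $\gamma/\log\gamma$ is optimal for keeping the peak polynomial. We have not shown that convergence itself fails below it. As in [1], the guarantees concern the macroscopic loop, and the recovery of agent velocities from $\hat q$ through a Poisson equation remains nonlocal. Finite swarms are not covered.
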